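# Sharp Global Convergence Rates for Bounded Ratio Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded Ratio Reinforcement Learning (BRRL), introduced by Ao et al., has a closed-form policy update that never lowers the expected return. That guarantee leaves open whether repeated updates approach an optimal policy, and how fast. We prove that they do, for every ratio bound $\epsilon$ and every regularization weight $\lambda>0$, on general state and action spaces. Let $H$ be the effective horizon, let the initial policy give the optimal actions probability at least $e^{-L}$, and put $\phi(u)=\log(1+\epsilon\tanh(u/2\lambda))$. The error then falls from $R$ to $\delta$ within

$$H\Big(\frac{L}{\phi(R)}+\frac1\epsilon\Big)\exp\Big(\int_\delta^R\frac{\phi'(0)}{\phi(u)}\,du\Big)$$

iterations. We show that this bound is attained, including its leading constant, as the horizon and the number of actions grow. The worst case is thus linear in the horizon and exponential in $R/\lambda$. Finally, asymmetric ratio bounds and a decreasing $\lambda$ give $O\big(\frac{L+1}{\epsilon(1-\gamma)}\log\frac{2R}{\delta}\big)$ iterations at discount $\gamma$. For large action sets, this is optimal among all bounded-ratio methods that never do worse than their initial policy at any state.

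## 1 Introduction

Trust Region Policy Optimization [13] and Proximal Policy Optimization (PPO) [14] stabilize learning by keeping consecutive policies close. Ao et al. [2] impose closeness directly on the likelihood ratio. Their main result solves the resulting regularized problem in closed form and shows that the solution improves the return [2, Theorems 4.1 and 4.2]. The improvement is nonnegative, but it can be arbitrarily small at a policy far from optimal. Their result therefore gives neither a limit nor a rate for the iterates.

Global guarantees are available for several related updates. Natural policy gradient converges at a dimension-free $O(1/k)$ rate [1], and policy mirror descent converges linearly with increasing step sizes [9, 15]. Closest in form to BRRL are updates that multiply the policy by a function of the mean advantage [3, 6, 11]. In particular, Li, Liu and Wei [11] prove convergence and instance-dependent rates for a broad class of such functions. These results do not cover BRRL, which normalizes through an implicit soft median inside its nonlinearity. Global results for PPO-Clip, such as [4, 8], concern other update rules or regularized objectives. On the negative side, softmax policy gradient can take exponential time, because it suppresses optimal actions before it recognizes them [7, 10].

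We strengthen the one-step guarantee of [2] to a sharp global one. To our knowledge, these are the first convergence rates for BRRL.

- We prove last-iterate convergence to the optimum for every fixed $\lambda>0$. The bound involves neither the number of states nor a distribution mismatch coefficient (Theorem 4.1).
- We show that the bound is asymptotically exact, in both episodic and discounted problems (Theorem 4.3).
- We remove the exponential factor by annealing the asymmetric BRRL update (Theorem 4.5).
- We prove a matching lower bound for all bounded-ratio methods with statewise monotonic improvement (Theorem 4.6).

## 2 Notation

**Markov decision process (MDP):** We consider measurable state and action spaces, bounded rewards, and a discount $\gamma\in(0,1)$. The optimal value functions $V^\star,Q^\star$ are assumed measurable. We write $(Pf)(s,a)$ for the mean of $f$ at the next state and $u_+=\max(u,0)$. For policies $\pi_0,\pi_1,\dots$ with value functions $V_k,Q_k$, define

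$$\Delta_k:=V^\star-V_k,\qquad K_\delta:=\min\{k:\|\Delta_k\|_\infty<\delta\}.$$

Then $Q^\star-Q_k=\gamma P\Delta_k$. The norm $\|\Delta_k\|_\infty$ bounds the loss in expected return under every initial distribution.

**BRRL update:** Fix ratio bounds $0<c_l<1<c_h$, and put $\epsilon_-=1-c_l$ and $\epsilon_+=c_h-1$. The solution of the regularized BRRL problem with weight $\lambda_k$ is [2, Corollary 4.7]

$$\pi_{k+1}(a|s)=\pi_k(a|s)\,\rho\Big(\frac{Q_k(s,a)-\mu_k(s)}{\lambda_k}\Big),\qquad \rho(z):=1+\frac{\epsilon_+\epsilon_-(e^z-1)}{\epsilon_-e^z+\epsilon_+}.\tag{1}$$

The function $\rho$ increases strictly from $c_l$ to $c_h$, and $\mu_k(s)$ is the unique number that normalizes $\pi_{k+1}(\cdot|s)$. The *symmetric* update has $\epsilon_+=\epsilon_-=\epsilon$. In that case $\rho(z)=1+\epsilon\tanh(z/2)$ and $\mu_k$ is the soft median of [2, Theorem 4.1]. Throughout, $\epsilon\in(0,1)$.

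**Initial error and coverage:** Let $R>0$ satisfy $\|\Delta_0\|_\infty\le R$. For a tolerance $\xi\ge0$, we assume that at every state

$$\pi_0(G(s)\,|\,s)\ge e^{-L},\qquad G(s):=\{a:Q^\star(s,a)\ge V^\star(s)-(1-\gamma)\xi\}.\tag{2}$$

With $N$ actions and uniform $\pi_0$, we can take $\xi=0$ and $L=\log N$. A positive $\xi$ covers continuous actions, where the exact maximizers may have probability zero. We denote by $\bar\pi(\cdot|s)$ the distribution $\pi_0(\cdot|s)$ conditioned on $G(s)$.

**Effective horizon:** A state is *terminal* if it is absorbing and pays zero reward. Let $H$ be any upper bound on

$$\sup_s\mathbb E_{\bar\pi}\Big[\sum_{t\ge0}\gamma^t\,\mathbf 1\{s_t\text{ is not terminal}\}\,\Big|\,s_0=s\Big].$$

The choice $H=1/(1-\gamma)$ is always valid. In an episodic problem, so is the maximal episode length.

## 3 Overview of Contributions

**The obstacle:** The usual analysis of natural policy gradient tracks the KL divergence from an optimal policy [1, 5]. It relies on log-probabilities changing linearly in the action values, so that these changes telescope along trajectories. Under symmetric BRRL, an action with soft-median advantage $u$ changes its log-probability by

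$$\phi(u):=\log\Big(1+\epsilon\tanh\frac u{2\lambda}\Big),\qquad \alpha:=\phi'(0)=\frac\epsilon{2\lambda}.$$

This function saturates. An optimal action that has looked slightly bad for a long time recovers slowly, however good it looks later.

**A potential matched to the update:** We measure the error through

$$\Psi(u):=u\exp\int_0^u\Big(\frac\alpha{\phi(t)}-\frac1t\Big)dt,\qquad\text{which solves}\qquad \frac{\Psi'}{\Psi}=\frac\alpha\phi .\tag{3}$$

Log-concavity of $\phi'$ gives the inequality

$$\Psi(x)-\Psi(y)\le\frac{\Psi'(x)}\alpha\,\phi(x-y)\qquad(x>0,\ y\ge0).\tag{4}$$

The left side telescopes along trajectories. The right side is a change of log-probability multiplied by a weight. We prove that the soft median is nondecreasing over iterations. The weights are therefore nonincreasing, and the right side can be summed over time.

**Matching examples:** Inequality (4) is an equality at $y=0$ and is tight to first order at $y=x$. Our lower bound uses a ladder of states that spend their time in these two regimes. Each rung multiplies the delay of the previous one, and the product tends to $\Psi(R)/\Psi(\delta)$. Compounding delays along a chain is an idea used in [10] for softmax policy gradient.

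## 4 Method

### 4.1 Global Convergence with a Fixed Regularization Weight

**Theorem 4.1 (Global performance guarantee).** *For the symmetric update with any constant $\lambda>0$, every state $s$ satisfies*

$$\sum_{k=0}^\infty\Psi\big((\Delta_k(s)-\xi)_+\big)\le H\,\Psi(R)\Big(\frac L{\phi(R)}+\frac1\epsilon\Big).\tag{5}$$

*Consequently, for $0<\delta\le R$,*

$$K_{\xi+\delta}\le U(\delta):=H\Big(\frac L{\phi(R)}+\frac1\epsilon\Big)\frac{\Psi(R)}{\Psi(\delta)} .\tag{6}$$

By (3), the last quotient equals $\exp\int_\delta^R\alpha/\phi$. The next corollary gives elementary estimates.

**Corollary 4.2 (Explicit rates).** *For $u\ge0$,*

$$2\lambda\sinh\frac u{2\lambda}\le\Psi(u)\le 2\lambda\, e^{\epsilon u/4\lambda}\sinh\frac u{2\lambda}.$$

*Hence $\|\Delta_k\|_\infty\le\xi+O(1/k)$ for every $\lambda>0$. If $\lambda\ge R$, then*

$$\|\Delta_k\|_\infty\le\xi+\frac{5\lambda H(L+1)}{\epsilon\,(k+1)}.$$

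Both results are proved in Appendix A.2. If (2) holds with some finite $L$ for each $\xi>0$, they imply that $V_k\to V^\star$ uniformly.

### 4.2 Sharpness of the Bound

For small $\lambda$, the bound (6) is exponential in $(R-\delta)/\lambda$. The following theorem shows that the update really behaves this way.

**Theorem 4.3 (Exact worst case).** *Fix $\epsilon,\lambda,R$ and $\zeta\in(0,1)$. In each case below there is a finite deterministic MDP with $N$ actions and $\|\Delta_0\|_\infty\le R$ on which the symmetric update, started from the uniform policy, satisfies*

$$K_\delta\ge(1-\zeta)\,U(\delta),\qquad L=\log N .$$

*(a) Episodic case. For every $\delta\in(0,R)$ there is $n_0$ such that this holds for all integers $H,N\ge n_0$ and all $\gamma\ge1-1/(n_0H)$, with episodes of length at most $H$.*

*(b) Discounted case. There are $\delta_0>0$ and $n_0$ such that this holds for all $0<\delta\le\delta_0$, $N\ge n_0$ and $H=1/(1-\gamma)\ge n_0$.*

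The proof is in Appendix A.3. It exhibits a single slow state, so the bound also applies to the expected return from that state. In the regime of part (a), the two theorems identify the worst-case number of iterations as

$$(1+o(1))\,\frac{H\log N}{\phi(R)}\exp\Big(\int_\delta^R\frac{\phi'(0)}{\phi(u)}\,du\Big).$$

Ao et al. introduce $\lambda$ to obtain a closed form and choose it small. Our result shows that it also governs the worst-case speed. At $\lambda=R$ the iteration count is $O(H(L+1)R/(\epsilon\delta))$, while for $\lambda\ll R-\delta$ it acquires an exponential factor.

### 4.3 Asymmetric Ratio Constraints and Annealing

The upper bound extends to all ratio constraints.

**Corollary 4.4 (Asymmetric guarantee).** *Consider (1) with constant $\lambda$, and let $f(u)=\log\rho(u/\lambda)$. If $c_lc_h\le1$, put $\phi=f$. Otherwise put $\phi(u)=\int_0^u\min\{f'(t),f'(0)\}\,dt$. Then (5) and (6) hold with this $\phi$, with $\alpha=\phi'(0)$ in (3), and with $1/\epsilon_-$ in place of $1/\epsilon$.*

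When $c_lc_h>1$, the function $\log\rho$ lies above its tangent at zero on a half-line that extends past zero. This lets us decrease $\lambda$ along with the error. The schedule below is the analogue of the geometrically increasing step sizes of [15]. A wider upper ratio bound is also used in practice, under the name clip-higher [16].

**Theorem 4.5 (Linear convergence).** *Run (1) with*

$$c_l=1-\frac\epsilon3,\qquad c_h=1+\epsilon,\qquad\lambda_k=2R(1+\sigma)^{-k},\qquad\sigma=\frac{\epsilon(1-\gamma)}{32(L+1)}.$$

*Then $V_{k+1}\ge V_k$ for all $k$, and $\|\Delta_k\|_\infty\le\lambda_k$ whenever $\lambda_k\ge4\xi$. In particular, if $\xi=0$ and $0<\delta\le R$, then*

$$K_\delta\le1+\frac{33(L+1)}{\epsilon(1-\gamma)}\log\frac{2R}\delta .$$

Every step stays in the original trust region $[1-\epsilon,1+\epsilon]$, and the schedule needs only the bounds $R$ and $L$. Corollary 4.4 is proved in Appendix A.2 and Theorem 4.5 in Appendix A.4.

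### 4.4 Optimality among Bounded-Ratio Methods

**Theorem 4.6 (General lower bound).** *Let $\gamma\ge1/2$, $N\ge(6/(1-\gamma))^4$ and $0<\delta<R/2$. There is a finite deterministic MDP with $N$ actions, in which the uniform policy $\pi_0$ has $\|\Delta_0\|_\infty\le R$, with the following property. Every sequence of policies that starts at $\pi_0$ and satisfies, for all $k,s,a$,*

$$\pi_{k+1}(a|s)\le(1+\epsilon)\pi_k(a|s),\qquad V_k(s)\ge V_0(s),$$

*has*

$$K_\delta\ge\frac{\log N}{8\epsilon(1-\gamma)}\log\frac R{2\delta}.$$

The proof is in Appendix A.5. For $\delta\le R/4$, this matches Theorem 4.5 up to an absolute constant. Chain examples also underlie the lower bound of [9] for policy mirror descent. The present bound has the additional factor $(\log N)/\epsilon$ forced by the ratio constraint, and it applies even to methods that know the MDP.

## 5 Conclusion

We extended the monotonic improvement guarantee of BRRL to global convergence and determined its worst-case iteration count to leading order. We also showed that an annealed asymmetric version attains the best rate compatible with bounded ratios and statewise improvement.

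Like the main theorems of [2], our results use exact action values and an unrestricted policy class. The lower bounds are worst-case statements that require many actions, and Theorem 4.3 also requires long horizons. Extending the rates to sampled, parameterized updates remains open, as does the best annealed rate for the symmetric update.

## A Appendix

### A.1 Properties of the Update

Write $(\bar Pf)(s)=\mathbb E_{a\sim\bar\pi(\cdot|s)}(Pf)(s,a)$ and $\ell_k(s)=\mathrm{KL}(\bar\pi(\cdot|s)\,\|\,\pi_k(\cdot|s))$. These divergences are finite because $c_l>0$. By (1) and (2),

$$\ell_k\ge0,\qquad\ell_0\le L,\qquad\ell_k-\ell_{k+1}=\mathbb E_{\bar\pi}\log\rho\Big(\frac{Q_k-\mu_k}{\lambda_k}\Big).\tag{7}$$

**Lemma A.1.** *Let $b_k=\max(V_k,\mu_k)$. At every state,*

$$V_{k+1}-V_k\ge\epsilon_-(b_k-V_k)\ge0 .$$

*If $\lambda_k$ is constant, then also $b_{k+1}\ge b_k$.*

*Proof.* At a given state, let $z=(Q_k-\mu_k)/\lambda_k$ and $\rho=\rho(z)$, and let $\mathbb E$ denote expectation under $\pi_k$. Since $\mathbb E\rho=1$ and $\rho-1$ has the sign of $z$,

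$$\mathbb E_{\pi_{k+1}}Q_k-V_k=\lambda_k\mathbb E[(\rho-1)z]\ge0 .$$

This is the computation behind [2, Theorem 4.2]. Iterating the monotone Bellman operator of $\pi_{k+1}$, as in policy iteration [12], gives $V_{k+1}\ge V_k$. Thus $Q_{k+1}\ge Q_k$ and $V_{k+1}-V_k\ge\lambda_k\mathbb E[(\rho-1)z]$.

Next, $ze^z\ge e^z-1$ implies

$$(\rho-c_l)z=\frac{\epsilon_-(\epsilon_++\epsilon_-)ze^z}{\epsilon_-e^z+\epsilon_+}\ge\frac{\epsilon_++\epsilon_-}{\epsilon_+}(\rho-1).$$

The right side has mean zero, so

$$\lambda_k\mathbb E[(\rho-1)z]\ge-\epsilon_-\lambda_k\mathbb Ez=\epsilon_-(\mu_k-V_k).$$

This proves the first claim. For constant $\lambda$,

$$\mathbb E_{\pi_{k+1}}\rho\Big(\frac{Q_{k+1}-\mu_k}\lambda\Big)\ge\mathbb E_{\pi_{k+1}}\rho(z)=\mathbb E\rho^2\ge1 .$$

The left side equals $1$ when $\mu_k$ is replaced by $\mu_{k+1}$. Since $\rho$ is strictly increasing, $\mu_{k+1}\ge\mu_k$. Hence $b_{k+1}\ge b_k$. ∎

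**Lemma A.2.** *The function $h=\log\rho$ has the following properties.*

*(i) Its derivative is positive and log-concave on $\mathbb R$.*

*(ii) If $c_lc_h\le1$, then $h'\le h'(0)$ on $[0,\infty)$. If $c_lc_h>1$, then $h'\le h'(0)$ on $(-\infty,0]$.*

*(iii) In the symmetric case, $h(z)\le\epsilon z/2$ for $z\ge-\log\frac{1+\epsilon}{1-\epsilon}$.*

*(iv) If $\epsilon_+=\epsilon$ and $\epsilon_-=\epsilon/3$, then $h(z)\ge\epsilon z/4$ for $z\le1$.*

*Proof.* Differentiation gives

$$h'(z)=\frac{\epsilon_+\epsilon_-(\epsilon_++\epsilon_-)}{M(z)},\qquad M(z)=\epsilon_-^2c_he^z+\epsilon_+^2c_le^{-z}+\epsilon_+\epsilon_-(c_l+c_h).$$

A positive combination of exponentials is log-convex, which proves (i). We have $h(0)=0$, $h'(0)=\epsilon_+\epsilon_-/(\epsilon_++\epsilon_-)$, and

$$M(z)-M(0)=\epsilon_-^2c_h(e^z-1)(1-e^{z_0-z}),\qquad z_0:=\log\frac{\epsilon_+^2c_l}{\epsilon_-^2c_h}.$$

So $h'\ge h'(0)$ between $0$ and $z_0$, and $h'\le h'(0)$ elsewhere.

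The identity $\epsilon_+^2c_l-\epsilon_-^2c_h=(\epsilon_++\epsilon_-)(c_lc_h-1)$ shows that $z_0$ has the sign of $c_lc_h-1$, which proves (ii). In case (iii), $z_0=-\log\frac{1+\epsilon}{1-\epsilon}$. In case (iv), $e^{z_0}=9(1-\epsilon/3)/(1+\epsilon)\ge3$, so $z_0>1$. Integrating $h'$ from $0$ proves both. ∎

### A.2 Proofs of Theorem 4.1 and Corollaries 4.2 and 4.4

**Lemma A.3.** *Let $\phi\in C^1(\mathbb R)$ satisfy $\phi(0)=0$. Suppose that $\phi'$ is positive and log-concave, and that $\phi'\le\alpha:=\phi'(0)$ on $[0,\infty)$. Then $\Psi$ in (3) is increasing and convex on $[0,\infty)$, with $\Psi(0)=0$ and $\Psi'(0)=1$, and (4) holds.*

*Proof.* The concave function $\log\phi'$ is locally Lipschitz, so $\phi(t)=\alpha t+O(t^2)$. The integrand in (3) is therefore bounded near zero, which gives $\Psi(0)=0$ and $\Psi'(0)=1$. On $(0,\infty)$,

$$\Psi'=\frac{\alpha\Psi}\phi>0,\qquad\Psi''=\frac{\alpha\Psi\,(\alpha-\phi')}{\phi^2}\ge0 .$$

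For $t\ge0$, log-concavity makes $\phi'(d+t)/\phi'(d)$ nonincreasing in $d$. Compare it with its value at $d=0$ and integrate over $t\in[0,y]$. This shows that

$$\phi'(d)\phi(y)-\alpha\big(\phi(d+y)-\phi(d)\big)$$

is nonnegative for $d\ge0$ and nonpositive for $d\le0$.

Fix $x>0$ and let $F(y)=(\phi(x)-\phi(x-y))/\Psi(y)$ for $y>0$. Then

$$F'(y)=\frac{\phi'(x-y)\phi(y)-\alpha\big(\phi(x)-\phi(x-y)\big)}{\phi(y)\Psi(y)} .$$

Taking $d=x-y$ shows that $F$ is maximal at $y=x$. Hence

$$\phi(x)-\phi(x-y)\le\phi(x)\Psi(y)/\Psi(x).$$

Multiplying by $\Psi(x)/\phi(x)=\Psi'(x)/\alpha$ gives (4). For $y=0$, (4) is an equality. ∎

**Proof of Theorem 4.1 and Corollary 4.4.** By Lemma A.2(i) and (ii), the function $\phi$ in either statement satisfies the hypotheses of Lemma A.3, and $\phi(u)\le\log\rho(u/\lambda)$ for all $u$. When $c_lc_h>1$, this uses that a minimum of log-concave functions is log-concave.

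Define the following functions of the state:

$$D_k=(\Delta_k-\xi)_+,\qquad x_k=(V^\star-\xi-b_k)_+,\qquad w_k=\frac{\Psi'(x_k)}\alpha\,\mathbf 1\{x_k>0\}.$$

By Lemma A.1 and convexity of $\Psi$, all three are nonincreasing in $k$. Moreover $x_k\le D_k\le R$, so $w_0\le\Psi'(R)/\alpha=\Psi(R)/\phi(R)$.

*Step 1: one iteration.* Fix $s$ and $a\in G(s)$, and put $y=\gamma(PD_k)(s,a)\ge0$. Since $\Delta_k\le D_k+\xi$,

$$Q_k(s,a)=Q^\star(s,a)-\gamma(P\Delta_k)(s,a)\ge V^\star(s)-\xi-y .$$

If $x_k(s)>0$, this gives $Q_k-\mu_k\ge x_k-y$. By (4),

$$\Psi(x_k)\le\Psi(y)+w_k\log\rho\Big(\frac{Q_k-\mu_k}\lambda\Big).$$

The same inequality is trivial if $x_k(s)=0$. Convexity and $\Psi(0)=0$ give $\Psi(y)\le\gamma\,(P\Psi(D_k))(s,a)$. Averaging over $a\sim\bar\pi$ and using (7), we obtain

$$\Psi(x_k)\le\gamma\bar P\Psi(D_k)+w_k(\ell_k-\ell_{k+1})\le\gamma\bar P\Psi(D_k)+w_k\ell_k-w_{k+1}\ell_{k+1}.\tag{8}$$

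*Step 2: from the baseline to the value.* Lemma A.1 gives $D_{k+1}\le(1-\epsilon_-)D_k+\epsilon_-x_k$. Since $\Psi$ is increasing and convex,

$$\Psi(D_k)\le\Psi(x_k)+\frac{\Psi(D_k)-\Psi(D_{k+1})}{\epsilon_-}.\tag{9}$$

*Step 3: summation.* Let $S=\sum_{k<K}\Psi(D_k)$, which is bounded and vanishes at terminal states. Summing (8) and (9) yields

$$S\le C\,\mathbf 1\{\text{not terminal}\}+\gamma\bar PS,\qquad C:=\Psi(R)\Big(\frac L{\phi(R)}+\frac1{\epsilon_-}\Big).$$

Iterating this inequality gives $S\le HC$, and letting $K\to\infty$ proves (5). By monotonicity of $D_k$,

$$K\,\Psi(\|D_{K-1}\|_\infty)\le HC.\tag{10}$$

If $1\le K\le K_{\xi+\delta}$, then $\|D_{K-1}\|_\infty\ge\delta$, so $K\le HC/\Psi(\delta)$. This is (6). ∎

**Proof of Corollary 4.2.** For $v>0$ we have $\frac1v\le\frac1{\log(1+v)}\le\frac1v+\frac12$. Taking $v=\epsilon\tanh(t/2\lambda)$ gives

$$0\le\frac\alpha{\phi(t)}-\frac1{2\lambda}\coth\frac t{2\lambda}\le\frac\epsilon{4\lambda}.$$

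Integration gives the bounds on $\Psi$. In particular $\Psi(u)\ge u$, so (10) yields $\|\Delta_k\|_\infty\le\xi+HC/(k+1)$.

If $\lambda\ge R$, then $\Psi(R)\le2\lambda e^{1/4}\sinh\frac12\le5\lambda$. Also $\phi(R)\ge\frac23\epsilon\tanh(R/2\lambda)$, so $\Psi(R)/\phi(R)\le\frac{3\lambda}\epsilon e^{1/4}\cosh\frac12\le\frac{5\lambda}\epsilon$. Hence $C\le5\lambda(L+1)/\epsilon$. ∎

### A.3 Proof of Theorem 4.3

A *chain* has a terminal state $0$, finitely many further states $1,2,\dots$, and $N\ge2$ actions. At state $j\ge1$, one action *advances* to $j-1$ with reward zero. The other actions *exit* to state $0$ with reward $-g_j$, where the *cost* $g_j$ lies in $(0,R]$. Thus $V^\star=0$.

Let $p_k(j)$ be the probability of advancing, with $p_0(j)=1/N$. Then

$$\Delta_k(j)=(1-p_k(j))\,g_j+p_k(j)\,\gamma\Delta_k(j-1)\in[0,R].\tag{11}$$

Appending states at the top of a chain does not affect the BRRL iterates below them. We say that state $j$ *holds $v$ for time $T$* if $\Delta_k(j)\ge v$ for all integers $0\le k\le T$. This implies $K_v>T$.

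Let $m_k(j)=g_j-\gamma\Delta_k(j-1)$ be the margin by which advancing beats exiting under $Q_k$. Dropping indices, $\log p$ changes by $\phi(z)$ in one iteration, where the soft-median advantage $z$ solves

$$p\tanh\frac z{2\lambda}+(1-p)\tanh\frac{z-m}{2\lambda}=0 .$$

The left side increases with $z$. It follows that

$$0\le z\le m\ \text{ if }m\ge0,\qquad z\le(1-p)m\ \text{ if }m<0\text{ and }p\le\tfrac12.\tag{12}$$

For the second claim, evaluate the left side at $z=(1-p)m$. It equals $(1-p)\tanh\frac{p|m|}{2\lambda}-p\tanh\frac{(1-p)|m|}{2\lambda}$, which is nonnegative because $\tanh(t)/t$ decreases for $t>0$.

Put $\omega=\gamma(1-1/N)$.

**Lemma A.4 (Delay).** *Suppose that $\Delta_k(j-1)\ge v_k$ for a nonincreasing sequence $(v_k)$, and that $\sum_{k<K}\phi(g_j-\omega v_k)\le0$. Then $\Delta_K(j)\ge(1-1/N)g_j$.*

*Proof.* The summands are nondecreasing, so all partial sums up to $K$ are nonpositive. Whenever $p_k(j)\le1/N$, both cases of (12) give $z\le g_j-\omega\Delta_k(j-1)\le g_j-\omega v_k$. By induction,

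$$\log(Np_k(j))\le\sum_{i<k}\phi(g_j-\omega v_i)\le0\qquad(k\le K).$$

Now apply (11). ∎

**Lemma A.5 (Block).** *Fix $0<w<r<R$ and $\zeta\in(0,1)$. There are integers $n,n_0$ with the following property. Suppose that $N\ge n_0$, $1/(1-\gamma)\ge n_0$, and $J\ge1$ is an integer with $\gamma^JR\ge r$. Then to any chain one can append $J+n$ states, with costs in $[w,R]$, so that the new top state holds $w$ for time*

$$(1-\zeta)\,\frac{J\log N}{\phi(R)}\,\frac{\Psi(r)}{\Psi(w)} .$$

*Proof.* Fix a small $q\in(0,1)$ with $r_0:=(1-q)r>w$.

*Step 1: creating a delay.* Append $J$ states, numbered $1,\dots,J$ within this step, with costs $g_j=\gamma^{j-1}R$. By (11), $m_k(1)\in[0,R]$ and $m_k(j+1)=\gamma p_k(j)m_k(j)$. Therefore

$$0\le m_k(j)\le g_j\prod_{i<j}p_k(i),\qquad\Delta_k(J)\ge g_J\Big(1-\prod_{i\le J}p_k(i)\Big).\tag{13}$$

By (12), each $p_k(j)$ is nondecreasing in $k$. Consider

$$\Phi_k=\sum_{j=1}^J\Big(\log\frac q{p_k(j)}\Big)_+ .$$

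For large $N$ we have $\Phi_0=J\log(qN)$. Only the states with $p_k(j)<q$ contribute to $\Phi_k$. By (13), the $i$-th lowest of them has margin at most $Rq^{i-1}$. Since $\phi(u)\le\alpha u$ for $u\ge0$,

$$\Phi_k-\Phi_{k+1}\le\phi(R)+\frac{\alpha Rq}{1-q}.$$

So $\Phi_k>0$ for all $k\le T_0$, where

$$T_0:=\frac{J(\log(qN)-1)}{\phi(R)+\alpha Rq/(1-q)} .$$

At each of these times some $p_k(j)$ is below $q$. By (13), state $J$ holds $r_0$ for time $T_0$.

*Step 2: multiplying the delay.* Let $d=(r_0-w)/n$ and $r_i=r_0-id$. Append $n$ further states with costs $\hat g_i=r_i/(1-1/N)$, $i=1,\dots,n$. For $n_0$ large, $w\le\hat g_i<\omega r_{i-1}\le R$. We claim that the $i$-th of these states holds $r_i$ for time

$$T_i:=T_{i-1}\Big(1+\frac{|\phi(\hat g_i-\omega r_{i-1})|}{\phi(\hat g_i)}\Big).$$

Argue by induction, using Lemma A.4 with $v_k=r_{i-1}\mathbf 1\{k\le T_{i-1}\}$. The first $\lfloor T_{i-1}\rfloor+1\ge T_{i-1}$ summands equal $\phi(\hat g_i-\omega r_{i-1})<0$, and the later ones equal $\phi(\hat g_i)$. The sum is therefore nonpositive for every integer $K\le T_i$, which proves the claim.

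*Step 3: the limit.* For fixed $q$ and $n$, as $N\to\infty$ and $\gamma\to1$,

$$\log\frac{T_n}{T_0}\longrightarrow\sum_{i=1}^n\log\Big(1+\frac{|\phi(-d)|}{\phi(r_i)}\Big)=\sum_{i=1}^n\frac{\alpha d}{\phi(r_i)}+O(1/n).$$

As $n\to\infty$, the right side tends to $\int_w^{r_0}\alpha/\phi=\log(\Psi(r_0)/\Psi(w))$. Since $r_n=w$, the lemma follows by choosing $q$ small, then $n$ large, then $n_0$ large. None of these choices depends on $J$ or on the original chain. ∎

In both parts of the theorem, the term $1/\epsilon$ in $U(\delta)$ is negligible next to $\log N/\phi(R)$ as $N\to\infty$. It suffices to match the other term.

**Proof of part (a).** Apply Lemma A.5 to the chain consisting of state $0$ alone, with $w=\delta$ and $J=H-n$. For $n_0$ large,

$$\gamma^J\ge1-H(1-\gamma)\ge1-1/n_0\ge r/R ,$$

so the lemma applies. The resulting chain has $H$ nonterminal states. Choose $r$ close to $R$ and the tolerance in the lemma small, and then increase $n_0$ so that $J/H$ is close to $1$. The holding time is then at least $(1-\zeta)U(\delta)$. ∎

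**Proof of part (b).** Discounting limits the useful length of one block, so we stack several. Put

$$B=\frac{\log N}{1-\gamma}\cdot\frac{\Psi(R)}{\phi(R)}.$$

Call $c\ge0$ *attainable* if there are $\delta_0>0$ and $n_0$ with the following property: whenever $N\ge n_0$, $1/(1-\gamma)\ge n_0$ and $0<v\le\delta_0$, the top state of some chain holds $v$ for time $cB/v$. Since $\Psi(\delta)\ge\delta$, it suffices to show that every $c<1$ is attainable. A single state of cost $R$ shows that $0$ is attainable.

Suppose that $c$ is attainable, with threshold $\delta_0$. Fix $t>0$, $0<\beta<e^{-t}$ and $\theta\in(0,1)$. We claim that $(1-\theta)^4c'$ is attainable, where

$$c':=\beta c+t\,\frac{\Psi(\beta R)}{\Psi(R)}.$$

Choose $w>0$ so small that

$$w<\min\Big\{\beta R,\ \delta_0,\ \lambda\log\frac{1+\epsilon}{1-\epsilon}\Big\},\qquad (1-\theta)\Psi(w)\le w,$$

and put $v=\theta w$. Below, $N$ and $1/(1-\gamma)$ are taken large in terms of these fixed quantities.

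Start with a chain whose top state holds $v$ for time $T'=cB/v$. Append the block of Lemma A.5 with $r=\beta R$, tolerance $\theta$ and $J=\lceil t/(1-\gamma)\rceil$. Since $\gamma^{J+n}\to e^{-t}$, we may assume $\gamma^{J+n}\ge\beta$. The new top state holds $w$ for a time $T$ satisfying

$$wT\ge(1-\theta)^2\,tB\,\frac{\Psi(\beta R)}{\Psi(R)} .$$

By (11), $\Delta_k(j)\ge\min\{g_j,\gamma\Delta_k(j-1)\}$. All new costs exceed $v$, so the top state also holds $\beta v$ for time $T'$. Its error is thus at least the nonincreasing sequence

$$v_k=\max\big\{w\,\mathbf 1\{k\le T\},\ \beta v\,\mathbf 1\{k\le T'\}\big\},$$

whose sum satisfies

$$\Sigma:=\sum_{k\ge0}v_k\ge(w-\beta v)T+\beta vT'\ge(1-\theta)^3c'B .$$

Now take any $0<u\le\beta v/8$ and append one state of cost $g=u/(1-1/N)$. For $\gamma\ge1/2$ we have $g\le\omega\beta v$. Every integer $1\le K\le\omega\Sigma/g$ then satisfies

$$Kg\le\omega\sum_{k<K}v_k .$$

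Indeed, if $v_{K-1}>0$, each term $\omega v_k$ is at least $g$. Otherwise the sum equals $\Sigma$.

By Lemma A.2(iii), $\phi(x)\le\alpha x$ for $x\ge-w$. Hence $\sum_{k<K}\phi(g-\omega v_k)\le0$. By Lemma A.4, the last state holds $u$ for time

$$\frac{\omega(1-1/N)\Sigma}u\ge\frac{(1-\theta)^4c'B}u .$$

The requirements on $N$ and $\gamma$ do not depend on $u$, so the claim is proved.

Let $c^*$ be the supremum of the attainable numbers. If it is infinite, we are done. Otherwise, letting $c\to c^*$, $\theta\to0$ and $\beta\to e^{-t}$ gives

$$c^*\ge\frac t{1-e^{-t}}\cdot\frac{\Psi(e^{-t}R)}{\Psi(R)} .$$

Letting $t\to0$ yields $c^*\ge1$. ∎

### A.4 Proof of Theorem 4.5

Monotonicity is part of Lemma A.1. We prove $\|\Delta_K\|_\infty\le\lambda_K$ by induction over the indices $K$ with $\lambda_K\ge4\xi$. If $\lambda_K\ge R$, it follows from monotonicity. So assume that $\lambda_K<R$ and that the claim holds for all $k<K$. Define

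$$x_k=V^\star-b_k,\qquad S=\sum_{k<K}\frac{\Delta_k}{\lambda_k},\qquad\Lambda=\sum_{k<K}\frac1{\lambda_k}=\frac1\sigma\Big(\frac1{\lambda_K}-\frac1{2R}\Big)\ge\frac1{2\sigma\lambda_K}.$$

For $a\in G(s)$,

$$Q_k-\mu_k\ge x_k-(1-\gamma)\xi-\gamma P\Delta_k .$$

For $k<K$, the right side is at most $x_k\le\Delta_k\le\lambda_k$. Monotonicity of $\rho$, Lemma A.2(iv) and (7) therefore give

$$\sum_{k<K}\frac{x_k}{\lambda_k}\le\frac{4L}\epsilon+(1-\gamma)\xi\Lambda+\gamma\bar PS .$$

By Lemma A.1, $\Delta_k-x_k\le\frac3\epsilon(\Delta_k-\Delta_{k+1})$. Sum by parts, using $\Delta_0/\lambda_0\le\frac12$ and $\lambda_k^{-1}-\lambda_{k-1}^{-1}\le\sigma\lambda_k^{-1}$:

$$\sum_{k<K}\frac{\Delta_k-x_k}{\lambda_k}\le\frac3\epsilon\Big(\frac12+\sigma S\Big).$$

Add the last two displays and take the supremum over states. Since $3\sigma/\epsilon\le(1-\gamma)/2$,

$$\|S\|_\infty\le\frac{8(L+1)}{\epsilon(1-\gamma)}+2\xi\Lambda=\frac1{4\sigma}+2\xi\Lambda .$$

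Monotonicity gives $\Lambda\Delta_K\le S$. Hence $\|\Delta_K\|_\infty\le\lambda_K/2+2\xi\le\lambda_K$, which completes the induction. The bound on $K_\delta$ follows from $\log(1+\sigma)\ge\sigma/(1+\sigma)\ge32\sigma/33$. ∎

### A.5 Proof of Theorem 4.6

Use a chain as in Appendix A.3 with $n$ nonterminal states, where

$$n=\Big\lceil\frac{\log(R/2\delta)}{2\log(1/\gamma)}\Big\rceil,\qquad g_j=\gamma^{2(j-1)}R .$$

Then $g_n\ge2\delta$, and (11) holds for arbitrary policies. Put $q=(1-\gamma)/2$. The assumption on $N$ gives $q^2N/8\ge\sqrt N$.

First, $\Delta_0(j)\le(1+4/N)g_j$ for all $j\ge1$. This is clear for $j=1$. For $j\ge2$ it follows by induction from (11), since $\gamma\Delta_0(j-1)\le2\gamma g_{j-1}\le4g_j$.

Now suppose that $j\ge2$ and $p_k(j-1)\le q$. By (11),

$$\gamma\Delta_k(j-1)\ge\gamma(1-q)g_{j-1}=\frac{1-q}{1-2q}\,g_j\ge(1+q)g_j ,$$

so $\Delta_k(j)\ge(1+q\,p_k(j))g_j$. The hypothesis $\Delta_k(j)\le\Delta_0(j)$ then forces

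$$p_k(j)\le\frac4{qN}\le q .\tag{14}$$

Let $T_j\ge1$ be the first $k$ with $p_k(j)>q$. For $k<T_n$ we have $\Delta_k(n)\ge(1-q)g_n\ge\delta$, so $K_\delta\ge T_n$. We may assume that $T_n$ is finite. By (14), $T_1\le\dots\le T_n$.

Apply (14) at time $T_{j-1}-1$, and then the ratio bound:

$$(1+\epsilon)^{T_j-T_{j-1}+1}>\frac{q^2N}4,\qquad\text{so}\qquad(1+\epsilon)^{T_j-T_{j-1}}\ge\frac{q^2N}8\ge\sqrt N .$$

Likewise $(1+\epsilon)^{T_1}>qN\ge\sqrt N$. Summing logarithms, and using $\log(1+\epsilon)\le\epsilon$ and $\log(1/\gamma)\le2(1-\gamma)$, we conclude that

$$K_\delta\ge T_n\ge\frac{n\log N}{2\epsilon}\ge\frac{\log N}{8\epsilon(1-\gamma)}\log\frac R{2\delta}.\qquad∎$$
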